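# Closedness of semidefinite complementary cones beyond the $\mathbf{R_0}$-property

Claude

*Autonomous unpublished manuscript*

Malik and Mohan proved that all complementary cones of a linear transformation $L$ on the symmetric $n\times n$ matrices are closed if $L$ has the $\mathbf{R_0}$-property, and asked whether the $\mathbf{Q}$-property also suffices. For $n\ge2$, we determine the largest open class of transformations to which their theorem extends. The complementary cones of $L$ and of all nearby transformations are closed if and only if every nonzero solution of the homogeneous problem is strictly complementary. The transformations outside this class form a set of codimension two, as do those having a nonclosed complementary cone, whereas the $\mathbf{R_0}$-property fails in codimension one. We answer their question in the negative for every $n\ge2$, by a transformation that retains the $\mathbf{Q}$-property under all small perturbations. Finally, we classify the copositive-plus transformations, and in particular the monotone ones, for which the union of the complementary cones is closed.

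*Keywords:* Semidefinite linear complementarity problem; Complementary cone; Strict complementarity; $\mathbf{R_0}$-property; $\mathbf{Q}$-property; Copositive-plus transformation

*AMS Subject Classifications:* 90C33, 90C22, 52A20

## 1. Introduction

Let $S^n$ be the space of real symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{trace}(XY)$, and let $S^n_+$ be its positive semidefinite cone. For a linear $L:S^n\to S^n$ and $Q\in S^n$, the problem SDLCP$(L,Q)$, in the formulation of Gowda and Song [6], asks for $X$ with
$$X\succeq0,\qquad Y=L(X)+Q\succeq0,\qquad \langle X,Y\rangle=0 .$$
Write $K(L)$ for the set of all $Q$ for which it is solvable, and $\Sigma$ for the solution set of SDLCP$(L,0)$. The $\mathbf{R_0}$-property means $\Sigma=\{0\}$, and the $\mathbf{Q}$-property means $K(L)=S^n$.

Malik and Mohan [12] expressed $K(L)$ as a union of complementary cones, one for each face of $S^n_+$. In the classical linear complementarity problem these cones are polyhedral and finite in number, so they and their union are closed [3]. In the semidefinite problem closedness can fail. Theorem 2 of [12] shows that the $\mathbf{R_0}$-property makes every complementary cone closed, and section 6 of [12] asks whether the $\mathbf{Q}$-property does so too.

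The closedness of a linear image of one fixed cone is well understood. Exact criteria are due to Pataki [13] and to Liu and Pataki [11]. Stability under perturbation of the map was studied by Borwein and Moors [2] and by Dinh and Pham [4]. Jiang and Sturmfels [9] described the variety of projections under which $S^n_+$ has a nonclosed image. In the complementarity problem, however, a single transformation acts on a continuum of faces. A perturbation that is harmless for one face may destroy closedness at another, and closedness of every cone does not imply closedness of the union.

In section 2 we replace the hypothesis of [12, Theorem 2] by the weaker condition that $X+L(X)\succ0$ for all nonzero $X\in\Sigma$. For $n\ge2$ this condition is necessary and sufficient for closedness of all the cones to persist under perturbation, and it reduces the excluded set from codimension one to codimension two. In section 3 we answer the question on the $\mathbf{Q}$-property negatively for all $n\ge2$. Section 4 concerns the union $K(L)$. For copositive-plus $L$, we prove that $K(L)$ is closed exactly when $L$ has the $\mathbf{R_0}$-property or $\ker L=\{X:P^TXP\in\mathbb RI\}$ for some matrix $P$ of full column rank.

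We put $d=n(n+1)/2$ and $E_{11}=e_1e_1^T$. Matrices carry the Frobenius norm and transformations the operator norm. Each $Z\in S^n$ is uniquely $Z_+-Z_-$ with $Z_\pm\succeq0$ and $Z_+Z_-=0$, and the maps $Z\mapsto Z_\pm$ are nonexpansive. For subspaces $U,V\subseteq\mathbb R^n$ let
$$U\odot V=\operatorname{span}\{uv^T+vu^T:u\in U,\ v\in V\},\qquad S(U)=U\odot U,\qquad F_U=S(U)\cap S^n_+ .$$
Thus $S(U)$ consists of the symmetric matrices with range in $U$. The faces of $S^n_+$ are the cones $F_U$, and the face complementary to $F_U$ is $F_{U^\perp}$, see [8]. The *complementary cones* of $L$ are
$$K_U=\{Y-L(X):X\in F_U,\ Y\in F_{U^\perp}\},$$
and $K(L)=\bigcup_UK_U$.

We use the following facts on semialgebraic sets [1]. A semialgebraic map does not increase dimension. If it maps $A$ onto $B\neq\emptyset$ and all its fibres have dimension at least $m$, then $\dim A\ge\dim B+m$. Equality holds when all the fibres have dimension $m$.

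## 2. Strict complementarity and closedness of complementary cones

**Definition 1** $L$ has the $\mathbf{R_s}$-*property* if $X+L(X)\succ0$ for every nonzero $X\in\Sigma$.

The $\mathbf{R_0}$-property implies the $\mathbf{R_s}$-property vacuously. The converse is false.

*Example 1* Let $L(X)=\operatorname{trace}(X)I-X$. Every matrix $xx^T$ belongs to $\Sigma$. Since $X+L(X)=\operatorname{trace}(X)I$, the transformation has the $\mathbf{R_s}$-property.

We need the following standard result, see [15, Theorem 9.1] or [12, Lemma 1].

LEMMA 1 *If $C$ is a closed convex cone in a finite-dimensional space and $A$ is a linear map with $C\cap\ker A=\{0\}$, then $A(C)$ is closed.*

Fix $U$, and consider the convex cone $\Sigma_U=\{X\in F_U:L(X)\in F_{U^\perp}\}\subseteq\Sigma$. Choose $X\in\Sigma_U$ with $\operatorname{rank}X+\operatorname{rank}L(X)$ maximal, and put
$$R=\operatorname{ran}X,\qquad T=\operatorname{ran}L(X),\qquad W=L(S(R))+S(T).$$
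For every $X'\in\Sigma_U$, consideration of $X+X'$ shows that $\operatorname{ran}X'\subseteq R$ and $\operatorname{ran}L(X')\subseteq T$.

The next statement is a version of Pataki's criterion [13] adapted to $K_U$; compare [9, Corollary 1]. We include a direct proof.

PROPOSITION 1 *The cone $K_U$ is closed if and only if*
$$L(R\odot U)+T\odot U^\perp\subseteq W. \tag{1}$$

*Proof* We first show that $K_U\cap(-K_U)=W$. If $H\in S(R)$ and $G\in S(T)$, then for large $t$
$$G-L(H)=(G+tL(X))-L(H+tX)\in K_U,$$
so $W\subseteq K_U$. Conversely, let $Q=Y_1-L(X_1)$ and $-Q=Y_2-L(X_2)$ with $X_i\in F_U$ and $Y_i\in F_{U^\perp}$. Then $L(X_1+X_2)=Y_1+Y_2$, so $X_1+X_2\in\Sigma_U$. Hence $X_1\in S(R)$, $Y_1\in S(T)$ and $Q\in W$.

*Only if part.* For $r\in R$, $u\in U$ and $\varepsilon>0$, the matrix
$$\varepsilon^{-2}L(rr^T)-L\big((\varepsilon^{-1}r\mp\varepsilon u)(\varepsilon^{-1}r\mp\varepsilon u)^T\big)$$
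lies in $W+K_U=K_U$. It tends to $\pm L(ru^T+ur^T)$ as $\varepsilon\to0$. If $K_U$ is closed, it follows that $L(R\odot U)\subseteq W$. The same argument, with $T$, $U^\perp$ and the identity in place of $R$, $U$ and $-L$, gives $T\odot U^\perp\subseteq W$.

*If part.* Let $U_1=U\cap R^\perp$ and $U_2=U^\perp\cap T^\perp$. We have $F_U\subseteq F_{U_1}+R\odot U$ and $F_{U^\perp}\subseteq F_{U_2}+T\odot U^\perp$. Thus (1) gives
$$K_U=W+\{Y'-L(X'):X'\in F_{U_1},\ Y'\in F_{U_2}\}.$$
Suppose that such a pair satisfies $Y'-L(X')=G-L(H)$ with $H\in S(R)$ and $G\in S(T)$. For large $t$ the matrix $X'+(tX-H)$ lies in $\Sigma_U$, and its image under $L$ is $Y'+(tL(X)-G)$. Therefore $X'\in S(R)$ and $Y'\in S(T)$, which forces $X'=Y'=0$.

Lemma 1, applied to $(X',Y')\mapsto\operatorname{Proj}_{W^\perp}(Y'-L(X'))$ on $F_{U_1}\times F_{U_2}$, shows that $K_U$ is the sum of $W$ and a closed cone in $W^\perp$. Hence $K_U$ is closed. ■

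For one cone, it is classical that the image is closed if the kernel meets the cone only at zero or meets its relative interior, see [2,13]. The $\mathbf{R_s}$-property imposes this alternative on all faces at once. We now show that nothing weaker is stable.

THEOREM 1 *For $n\ge2$ the following are equivalent.*

(i) *$L$ has the $\mathbf{R_s}$-property.*

(ii) *Every transformation in some neighbourhood of $L$ has all its complementary cones closed.*

*Proof* (i)$\Rightarrow$(ii) Fix $U$. If $\Sigma_U=\{0\}$, then $R=T=\{0\}$. Otherwise $R+T=\mathbb R^n$, so that $R=U$ and $T=U^\perp$. In both cases (1) holds, and $K_U$ is closed.

It remains to see that the $\mathbf{R_s}$-property is open. Let $L_j\to L$, and let $X_j$ be a solution of SDLCP$(L_j,0)$ of norm one with $\det(X_j+L_j(X_j))=0$. Any accumulation point $X$ is a nonzero member of $\Sigma$ with $\det(X+L(X))=0$, contrary to (i).

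(ii)$\Rightarrow$(i) Suppose $X\in\Sigma$, $\|X\|=1$, $Y=L(X)$, and $X+Y$ is singular. Then $U=\ker Y$ properly contains $R=\operatorname{ran}X\ne\{0\}$. Define
$$L_1(H)=H-\langle X,H\rangle(X-Y),\qquad L_t=(1-t)L+tL_1,$$
and
$$\Phi_t:S(U)\times S(U^\perp)\to S^n,\qquad \Phi_t(H,G)=G-L_t(H).$$
Since $L_t(X)=Y$, the pair $(X,Y)$ lies in $\ker\Phi_t$ for every $t$. If $\Phi_1(H,G)=0$ and $c=\langle X,H\rangle$, then
$$H-cX=G-cY\in S(U)\cap S(U^\perp)=\{0\}.$$
Thus $\ker\Phi_1=\mathbb R(X,Y)$. The minors of $\Phi_t$ are polynomials in $t$, so $\ker\Phi_t=\mathbb R(X,Y)$ for all but finitely many $t$.

For such $t$, the cone $\Sigma_U$ of $L_t$ is $\mathbb R_+X$, and $W=L_t(S(R))+S(U^\perp)$. Choose $H\in R\odot U$ outside $S(R)$. If $L_t(H)\in W$, then $(H-H',G)\in\ker\Phi_t$ for some $H'\in S(R)$ and $G\in S(U^\perp)$. This gives $H\in H'+\mathbb RX\subseteq S(R)$, a contradiction. So (1) fails, and $L_t$ has a nonclosed complementary cone for arbitrarily small $t$. ■

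The next result measures the gain over the $\mathbf{R_0}$-property.

THEOREM 2 *Let $n\ge2$. In the $d^2$-dimensional space of linear transformations on $S^n$, let $\mathcal B$ be the set of those with a nonclosed complementary cone. Let $\mathcal B_s$ and $\mathcal B_0$ be the sets of those without the $\mathbf{R_s}$-property and without the $\mathbf{R_0}$-property, respectively. These sets are semialgebraic, $\mathcal B_s$ is the closure of $\mathcal B$, and*
$$\dim\mathcal B=\dim\mathcal B_s=d^2-2,\qquad \dim\mathcal B_0=d^2-1 .$$

*Proof* The sets are defined by first-order formulas, and hence are semialgebraic. The assertion on the closure restates Theorem 1.

We have $L\in\mathcal B_0$ exactly when $L(Z_+)=Z_-$ for some $Z$ with $\|Z\|=1$ and $Z_+\ne0$. We have $L\in\mathcal B_s$ exactly when $Z$ can also be taken singular. For fixed $Z$, the equation defines an affine space of transformations of dimension $d^2-d$. The unit sphere of $S^n$ has dimension $d-1$, and its singular members form a set of dimension $d-2$. This gives the upper bounds.

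For $Z\succeq0$ of norm one, the transformations with kernel exactly $\mathbb RZ$ form a set of dimension $d^2-d$. These sets are disjoint for distinct $Z$. Letting $Z$ range over the positive definite matrices, we obtain a subset of $\mathcal B_0$ of dimension $d^2-1$.

Letting $Z$ range over those of rank $n-1$, we obtain a set of dimension $d^2-2$. For each of its members, take $U=\mathbb R^n$, so that $R=\operatorname{ran}Z$ and $T=\{0\}$. Condition (1) fails because $\ker L\subseteq S(R)\subsetneq R\odot\mathbb R^n$. Hence this set lies in $\mathcal B$. ■

## 3. $\mathbf{Q}$-property and nonclosed complementary cones

The following theorem answers the question in section 6 of [12]. The transformation changes only the leading $2\times2$ block of $X$, by the rule
$$\begin{pmatrix}x_{11}&x_{12}\\x_{12}&x_{22}\end{pmatrix}\longmapsto\begin{pmatrix}2x_{22}&-x_{12}\\-x_{12}&x_{22}\end{pmatrix}.$$

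THEOREM 3 *Let $n\ge2$ and*
$$L(X)=X+(2x_{22}-x_{11})E_{11}-2x_{12}(e_1e_2^T+e_2e_1^T).$$
*Then $L$, and every transformation sufficiently close to $L$, has the $\mathbf{Q}$-property. The complementary cone $K_U$ of $L$ is not closed whenever $e_1\in U$ and $\dim U\ge2$.*

*Proof* Write $L(X)=X-B(A(X))$, where $A:S^n\to\mathbb R^2$ and $B:\mathbb R^2\to S^n$ are given by
$$A(X)=(x_{11}-2x_{22},\,4x_{12}),\qquad B(s)=s_1E_{11}+\tfrac12s_2(e_1e_2^T+e_2e_1^T).$$
The set $K(L+M)$ is a cone for every transformation $M$. For the first assertion it therefore suffices to solve SDLCP$(L+M,Q)$ for all $(M,Q)$ near $(0,0)$.

*Reduction to the plane.* Let $\|M\|\le\frac12$. By the contraction principle, for each $Z\in S^n$ the equation $X=(Z-M(X))_+$ has a unique solution, which is continuous in $(Z,M)$. Put
$$Y=(Z-M(X))_-=X+M(X)-Z .$$
Then $X,Y\succeq0$ and $XY=0$. If $X',Y'$ correspond to $Z'$ and the same $M$, nonexpansiveness gives
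$$\|X-X'\|\le2\|Z-Z'\|,\qquad\|Y-Y'\|\le2\|Z-Z'\|. \tag{2}$$

Take $Z=B(s)-Q$ and define $\varphi(s)=s-A(X)$. If $\varphi(s)=0$, then $Y=(L+M)(X)+Q$, so $X$ is a solution. We shall show that $\varphi$ vanishes somewhere in the closed unit disc. We write $\varphi(\theta)$ for its value at $s=(\cos\theta,\sin\theta)$.

Let $h$ denote $\varphi$ in the case $M=0$, $Q=0$. Put $c=\cos\theta$ and $\sigma=\sin\theta$. The leading block of $B(c,\sigma)$ has eigenvalues $(c\pm1)/2$ and positive part
$$\frac{1+c}{4}\begin{pmatrix}1+c&\sigma\\ \sigma&1-c\end{pmatrix}.$$
Consequently
$$h(\theta)=\Big(\tfrac14(1-c)(1+3c),\ -\sigma c\Big). \tag{3}$$
On the unit circle $h$ vanishes only at $\theta=0$. Moreover $\varphi\to h$ uniformly on the circle as $(M,Q)\to(0,0)$.

*The arc near $\theta=0$.* Since $X=Z+Y-M(X)$, the second component of $\varphi$ is
$$\varphi_2(\theta)=-\sin\theta+4q_{12}+g(\theta),\qquad g(\theta)=4(M(X))_{12}-4y_{12}.$$
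Let primes refer to a second angle $\theta'$, so that $\|Z-Z'\|\le|\theta-\theta'|$. From $XY=X'Y'=0$ we obtain
$$E_{11}(Y-Y')=(E_{11}-X)(Y-Y')-(X-X')Y'.$$
The $(1,2)$ entry of the left side is $y_{12}-y'_{12}$. By (2),
$$|g(\theta)-g(\theta')|\le8\big(\|M\|+\|X-E_{11}\|+\|Y'\|\big)\,|\theta-\theta'|.$$

At $(\theta,M,Q)=(0,0,0)$ we have $X=E_{11}$ and $Y=0$. So there is $\delta\in(0,\pi/3)$ such that $g$ has Lipschitz constant at most $\frac14$ on $[-\delta,\delta]$ for all small $(M,Q)$. As $\cos\theta\ge\frac12$ on this interval, $\varphi_2$ is strictly decreasing there.

*The remaining arc.* By (3), the signs of $h_2$ on the four open quarters of the circle are $-,+,-,+$. Also
$$h(\pi/2)=h(3\pi/2)=(\tfrac14,0),\qquad h(\pi)=(-1,0).$$
Hence on $[\delta,2\pi-\delta]$ the curve $h$ has a continuous argument which starts in $(-\pi,0)$, takes the values $0,\pi,2\pi$ at $\pi/2,\pi,3\pi/2$, and ends in $(2\pi,3\pi)$. For small $(M,Q)$, therefore, $\varphi$ has no zero on this interval and has a continuous argument $\alpha$ with
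$$\alpha(\delta)<0,\qquad\alpha(2\pi-\delta)>2\pi .$$

Suppose $\varphi$ has no zero in the closed disc. Its winding number on the circle is then zero, so $\alpha$ extends continuously to $[\delta,2\pi+\delta]$ with $\alpha(2\pi+\delta)=\alpha(\delta)<0$. Thus $\alpha$ takes both values $2\pi$ and $\pi$ on $[2\pi-\delta,2\pi+\delta]$, and $\varphi_2$ vanishes twice on that arc. This contradicts strict monotonicity and proves the first assertion.

*The cones.* Let $X\in\Sigma$ and $s=A(X)$. Then $B(s)=X-L(X)$, so $X=B(s)_+$ and $h(s)=0$. Since $h$ is positively homogeneous, (3) gives $s\in\mathbb R_+(1,0)$. As $L(E_{11})=0$, we conclude that $\Sigma=\mathbb R_+E_{11}$.

If $e_1\in U$, then $R=\mathbb Re_1$, $T=\{0\}$ and $W=\{0\}$. If also $\dim U\ge2$, then $R\odot U$ is not contained in $\ker L=\mathbb RE_{11}$, and (1) fails. ■

## 4. Union of the complementary cones of a copositive-plus transformation

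**Definition 2**

(a) $L$ is *monotone* if $\langle X,L(X)\rangle\ge0$ for all $X\in S^n$.

(b) $L$ is *copositive-plus* if $\langle X,L(X)\rangle\ge0$ for all $X\succeq0$, and equality for such an $X$ implies $(L+L^*)(X)=0$.

Monotone transformations are copositive-plus. Gowda and Seidman [5] gave sufficient conditions under which feasible copositive-plus problems over a closed convex cone are solvable. They also showed that, in finite dimension, only polyhedral cones have the property that all such problems are solvable. Over $S^n_+$ we determine exactly which copositive-plus transformations have $K(L)$ closed. The first lemma collects standard arguments, compare [3,5].

LEMMA 2 *Let $L$ be copositive-plus. Then $\Sigma$ is a closed convex cone, and the following hold.*

(i) *If $X$ solves SDLCP$(L,Q)$, $Y=L(X)+Q$ and $X_0\in\Sigma$, then*
$$\langle Q,X_0\rangle=\langle Y,X_0\rangle+\langle X,L(X_0)\rangle\ge0 .\tag{4}$$

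(ii) *If $\langle Q,X_0\rangle>0$ for all nonzero $X_0\in\Sigma$, then $Q\in K(L)$. The closure of $K(L)$ is the dual cone $\Sigma^*$.*

(iii) *If $\mathcal N=\ker L$ contains a positive definite matrix, then $L$ is monotone, $\Sigma=\mathcal N\cap S^n_+$, and $\mathcal N^\perp=L(S^n)=-L(S^n_+)\subseteq K(L)$.*

*Proof* By definition, $\Sigma=\{X\succeq0:L(X)\succeq0,\ L^*(X)=-L(X)\}$. This gives the first assertion and (i).

(ii) Karamardian's theorem [10] states that $L'$ has the $\mathbf{Q}$-property if SDLCP$(L',0)$ and SDLCP$(L',I)$ have only the zero solution. So SDLCP$(L+\varepsilon\,\mathrm{id},Q)$ has a solution $X_\varepsilon$ for each $\varepsilon>0$, and $\langle Q,X_\varepsilon\rangle\le0$ by copositivity.

If $\|X_\varepsilon\|\to\infty$ along a sequence $\varepsilon\to0$, an accumulation point of $X_\varepsilon/\|X_\varepsilon\|$ is a nonzero $X_0\in\Sigma$ with $\langle Q,X_0\rangle\le0$. This is excluded, so $X_\varepsilon$ accumulates at a solution of SDLCP$(L,Q)$.

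In particular, $Q+\varepsilon I\in K(L)$ for every $Q\in\Sigma^*$ and $\varepsilon>0$. Together with (4), this identifies the closure.

(iii) Let $\bar X\succ0$ lie in $\mathcal N$. Then $L^*(\bar X)=0$, so for every $H\in S^n$ and large $t$
$$\langle H,L(H)\rangle=\langle H+t\bar X,L(H+t\bar X)\rangle\ge0.$$
Thus $L+L^*$ is positive semidefinite. It follows that $\ker L^*=\ker L$ and $L(S^n)=\mathcal N^\perp$. The identity $L(H)=-L(t\bar X-H)$ gives $L(S^n)=-L(S^n_+)$. Finally, if $X\in\Sigma$, then $L(X)\succeq0$ is orthogonal to $\bar X$, so $L(X)=0$. ■

LEMMA 3 *If $L$ is copositive-plus, $K(L)$ is closed and $\Sigma\ne\{0\}$, then $\ker L$ contains a positive definite matrix.*

*Proof* We count dimensions using the semialgebraic map $f(Z)=Z_--L(Z_+)$, which is Robinson's normal map [14] up to sign. The map $Z\mapsto Z_+$ is a bijection from $f^{-1}(Q)$ onto the solution set of SDLCP$(L,Q)$.

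Let $m=\dim\Sigma$. By Lemma 2, $\Sigma^\perp\subseteq\Sigma^*=K(L)$. If $Q\in\Sigma^\perp$ and $X$ is a solution, then both terms on the right of (4) vanish for every $X_0\in\Sigma$. Hence all members of $X+\Sigma$ are solutions, and $\dim f^{-1}(Q)\ge m$.

Put
$$C=\Sigma^\perp\cap\{-L(X):X\succ0\},\qquad D=\Sigma^\perp\setminus C .$$
Fix $v\neq0$ in the range of a member of $\Sigma$. A matrix $Z\in f^{-1}(D)$ is not positive definite, and $Z_-v=0$ by (4). So $Z$ is singular or has an eigenvector orthogonal to $v$. In either case
$$\det Z\cdot\det(v,Zv,\dots,Z^{n-1}v)=0 .$$
This polynomial in $Z$ is not identically zero, whence $\dim f^{-1}(D)\le d-1$.

Consequently $D$ is empty or $\dim D\le d-1-m<\dim\Sigma^\perp$. The convex set $C$ is therefore dense in the subspace $\Sigma^\perp$, and so equals it. In particular $0\in C$, as required. ■

LEMMA 4 *Under the hypotheses of Lemma 3, the space $\mathcal N=\ker L$ satisfies*
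$$R\odot\mathbb R^n\subseteq\mathcal N+S(R)\quad\text{whenever }R\text{ is the range of a matrix in }\mathcal N\cap S^n_+ .\tag{5}$$

*Proof* By Lemma 3 there is $\bar X\succ0$ in $\mathcal N$, so Lemma 2(iii) applies. Let $X_0\in\mathcal N\cap S^n_+$ have range $R$, let $\Pi$ be the orthogonal projection matrix onto $R^\perp$, and let $H\in R\odot\mathbb R^n$.

For $t>0$ we have $t\Pi-L(H)\in\Sigma^*=K(L)$. Hence there are $X_t,Y_t\succeq0$ with $\langle X_t,Y_t\rangle=0$ and
$$Y_t-t\Pi=L(X_t-H)\in\mathcal N^\perp .$$
Pairing with $\bar X$ shows that $Y_t\to0$ as $t\to0$. Pairing with $X_0$ shows that $Y_t\in F_{R^\perp}$, so $\langle Y_t,H\rangle=\langle\Pi,H\rangle=0$. Monotonicity now gives
$$0\le\langle Y_t-t\Pi,X_t-H\rangle=-t\langle\Pi,X_t\rangle,$$
so $X_t\in S(R)$. Therefore $L(H)=\lim_{t\to0}L(X_t)$ lies in the subspace $L(S(R))$, which proves (5). ■

Very few subspaces satisfy (5).

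LEMMA 5 *Let $\mathcal N$ be a subspace of $S^n$ that contains a positive definite matrix and satisfies* (5). *Then there are $k\in\{1,\dots,n\}$ and $P\in\mathbb R^{n\times k}$ of rank $k$ such that*
$$\mathcal N=\{X\in S^n:P^TXP\in\mathbb RI_k\}. \tag{6}$$

*Proof* We use induction on $n$, the case $n=1$ being trivial. For any subspace $V$, the space $\mathcal N\cap S(V)$ inherits (5), with $V$ in place of $\mathbb R^n$. So the induction hypothesis applies to it whenever $0<\dim V<n$ and it contains a positive semidefinite matrix with range $V$.

Suppose first that $\mathcal N$ contains a matrix $vv^T\ne0$. By (5) it contains $(\mathbb Rv)\odot\mathbb R^n$. Hence, with $V=v^\perp$,
$$\mathcal N=\big((\mathbb Rv)\odot\mathbb R^n\big)\oplus\big(\mathcal N\cap S(V)\big).$$
The second summand contains the compression of a positive definite matrix to $V$. Induction describes it by a matrix $P$ with columns in $V$, and the same $P$ gives (6).

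Now suppose that $\mathcal N$ contains no matrix of rank one. If $\mathcal N=\mathbb R\bar X$ with $\bar X\succ0$, take $P=\bar X^{-1/2}$. We assume that $m=\dim\mathcal N\ge2$ and derive a contradiction.

Let $\Gamma$ be the set of singular matrices of trace one in $\mathcal N\cap S^n_+$. It is the relative boundary of a compact convex set of dimension $m-1$, so it is homeomorphic to a sphere of dimension $m-2$.

*Step 1.* We claim that if $X\in\Gamma$ has range $R$ and rank $p$, then
$$\mathcal N\cap S(R)=\mathbb RX,\qquad p(n-p)\le m-2. \tag{7}$$
By induction, $\mathcal N\cap S(R)$ is described by a matrix $P$ with $k\le p$ independent columns in $R$. If $k<p$, a nonzero $v\in R$ with $P^Tv=0$ gives $vv^T\in\mathcal N$, which is excluded. So $k=p$, and the equality in (7) follows.

By (5), the space $\mathcal N\cap(R\odot\mathbb R^n)$ maps onto $(R\odot\mathbb R^n)/S(R)$, with kernel $\mathbb RX$. It therefore has dimension $p(n-p)+1$. It contains no positive definite matrix, so it is a proper subspace of $\mathcal N$. This gives the inequality.

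*Step 2.* Let $r$ be the largest rank occurring in $\Gamma$, so that $2\le r<n$. The matrices of rank $r$ form a nonempty open subset of $\Gamma$. On this subset, $X\mapsto\operatorname{ran}X$ is a continuous map into the Grassmannian $\operatorname{Gr}(r,n)$, and it is injective by (7). Invariance of domain [7, Theorem 2B.3] gives $m-2\le\dim\operatorname{Gr}(r,n)=r(n-r)$. With (7), we obtain
$$m-2=r(n-r)\ge2 .$$

*Step 3.* We show that every member of $\Gamma$ has rank $r$. Suppose $X'\in\Gamma$ has rank $p<r$, and take $X\in\Gamma$ of rank $r$. The matrix $(X+X')/2$ is nonsingular, since otherwise it would violate the equality in (7). Hence $p\ge n-r$. On the other hand, (7) and Step 2 give
$$0\ge p(n-p)-r(n-r)=(r-p)(r+p-n).$$
Thus $p=n-r$.

Choose orthonormal coordinates in which $X'=\operatorname{diag}(D,0)$, with $D\succ0$ of order $p$ and the zero block of order $r$. By (5), there is a linear map $\Psi:\mathbb R^{p\times r}\to S^p$ such that
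$$H(B)=\begin{pmatrix}\Psi(B)&B\\B^T&0\end{pmatrix}\in\mathcal N\quad\text{for all }B .$$
Subtracting a suitable $H(B)$ from a positive definite member of $\mathcal N$, we obtain $G=\operatorname{diag}(G_1,G_2)\in\mathcal N$ with $G_2\succ0$.

For each $B$, let $a(B)$ be the least $a$ such that $aX'+G+H(B)\succeq0$. It exists because $D$ and $G_2$ are positive definite. The resulting matrix is singular and nonzero, so its rank is at most $r$. Since $G_2$ already has rank $r$, the Schur complement vanishes:
$$a(B)D+G_1+\Psi(B)-BG_2^{-1}B^T=0 .$$
Add the equations for $B$ and $-B$, and subtract twice the equation for $0$. This shows that $BG_2^{-1}B^T\in\mathbb RD$ for all $B$. Taking $B$ of rank one gives $p=1$, which is excluded.

*Step 4.* The range map $\Gamma\to\operatorname{Gr}(r,n)$ is now a continuous injection between compact manifolds of equal dimension. Its image is open and closed and $\operatorname{Gr}(r,n)$ is connected, so the map is a homeomorphism. But $\Gamma$ is a sphere of dimension at least two, and hence simply connected. The Grassmannian is not, since the oriented $r$-dimensional subspaces form a connected double cover of it. This contradiction completes the proof. ■

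THEOREM 4 *Let $L$ be copositive-plus. Then $K(L)$ is closed if and only if one of the following holds.*

(a) *$L$ has the $\mathbf{R_0}$-property.*

(b) *$\ker L=\{X:P^TXP\in\mathbb RI_k\}$ for some $P\in\mathbb R^{n\times k}$ of rank $k\ge1$.*

*In case* (a), *$K(L)=S^n$. In case* (b), *$L$ is monotone and $K(L)=S^n_++L(S^n)$. In both cases all the complementary cones of $L$ are closed.*

*Proof* *Only if part.* If $K(L)$ is closed and (a) fails, then (b) follows from Lemmas 3, 4 and 5.

*If part.* In case (a), Lemma 2(ii) gives $K(L)=S^n$.

In case (b), choose orthonormal coordinates in which the last $k$ unit vectors span the range of $P$, and partition matrices accordingly. If $k=n$, the first blocks are absent. Then
$$\mathcal N=\ker L=\{X:X_{22}\in\mathbb RG\}$$
for some $G\succ0$ of order $k$. This space contains a positive definite matrix. By Lemma 2(iii), $L$ is monotone and
$$L(S^n)=\mathcal N^\perp=\{\operatorname{diag}(0,Z):\langle Z,G\rangle=0\}.$$

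It follows that $L(X)=\operatorname{diag}(0,L_2(X_{22}))$, where $L_2$ is monotone on $S^k$ and has kernel $\mathbb RG$. The problem SDLCP$(L_2,Q_2)$ is solvable whenever $\langle Q_2,G\rangle\ge0$. Indeed, Lemma 2(ii) covers strict inequality and Lemma 2(iii) covers equality.

Since $\mathcal N^\perp\cap S^n_+=\{0\}$, Lemma 1 shows that $S^n_++\mathcal N^\perp$ is closed. It therefore equals $(\mathcal N\cap S^n_+)^*=\Sigma^*$.

Let $Q\in\Sigma^*$, and write $Q=Y+\operatorname{diag}(0,Z)$ with $Y\succeq0$ and $\langle Z,G\rangle=0$. Choose $C$ with $Y_{12}=Y_{11}C$. Then $Y'=Y_{22}-C^TY_{11}C\succeq0$, and
$$Q=\begin{pmatrix}I\\C^T\end{pmatrix}Y_{11}\begin{pmatrix}I&C\end{pmatrix}+\operatorname{diag}(0,Y'+Z).$$
As $\langle Y'+Z,G\rangle\ge0$, the problem SDLCP$(L_2,Y'+Z)$ has a solution $X_2$. Put
$$X=\begin{pmatrix}-C\\I\end{pmatrix}X_2\begin{pmatrix}-C^T&I\end{pmatrix}\succeq0 .$$
Then
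$$L(X)+Q=\begin{pmatrix}I\\C^T\end{pmatrix}Y_{11}\begin{pmatrix}I&C\end{pmatrix}+\operatorname{diag}\big(0,L_2(X_2)+Y'+Z\big).$$
Both summands are positive semidefinite and orthogonal to $X$, so $X$ solves SDLCP$(L,Q)$. Hence $K(L)=\Sigma^*=S^n_++L(S^n)$, which is closed.

*The individual cones.* In case (a), condition (1) holds trivially for every $U$. In case (b) we have $\Sigma\subseteq\ker L$, so $T=\{0\}$ for every $U$, and (1) follows from Lemma 4. ■

Thus a copositive-plus transformation without the $\mathbf{R_0}$-property can have $K(L)$ closed only if its rank is $k(k+1)/2-1$ for some $k\le n$. The next example shows that even the $\mathbf{R_s}$-property does not make the union closed.

*Example 2* Let $n\ge2$, $J=I-E_{11}$ and
$$L(X)=X-x_{11}E_{11}+x_{11}J-\langle X,J\rangle E_{11}.$$
Then $\langle X,L(X)\rangle=\|X\|^2-x_{11}^2$ and $L(E_{11})=J$. So $L$ is monotone and invertible, $\Sigma=\mathbb R_+E_{11}$, and $L$ has the $\mathbf{R_s}$-property. By Theorem 1, all its complementary cones are closed. By Theorem 4, their union is not.

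## 5. Concluding remarks

(i) The $\mathbf{R_s}$-property characterizes closedness that persists under perturbation. It is not necessary for an individual transformation, as $L=0$ shows. For an individual transformation the exact test is condition (1), applied to every face.

(ii) For $n\ge2$, closedness of all the complementary cones and closedness of their union are independent properties, by Theorem 3 and Example 2. For copositive-plus transformations the second implies the first.

(iii) We have not characterized closedness of $K(L)$ outside the copositive-plus class. The transformation of Theorem 3 has $K(L)=S^n$ and satisfies neither (a) nor (b), so the hypothesis of Theorem 4 cannot simply be omitted.
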